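# The Convex Adjacent Quadratic Shortest Path Problem: Intermediate Complexity and an Approximation Scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

The quadratic shortest path problem with non-negative costs remains APX-hard if its objective function is convex, and it remains inapproximable if only adjacent arcs interact. We determine what happens in general directed graphs when both restrictions are imposed. Convexity here means that the cost matrix, with the linear costs on its diagonal, is positive semidefinite. We show that the resulting problem has a deterministic fully polynomial-time approximation scheme and can be solved exactly in time $N^{O(\log N)}$, where $N$ is the binary encoding length. Under the Exponential Time Hypothesis it cannot be solved in time $N^{o(\log N/\log\log N)}$, so under this hypothesis it is neither polynomially solvable nor NP-hard. The approximation scheme extends to mean–variance routing with non-negative correlations between adjacent arcs.

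*Keywords:* Shortest path problem, Quadratic 0–1 optimization, Turn costs, Approximation scheme, Quasi-polynomial time.

## 1. Introduction

In the Quadratic Shortest Path Problem (QSPP), a path is charged for each of its arcs and for each pair of its arcs. Rostami et al. [17] studied two restrictions of this problem. In the *convex* QSPP, the cost matrix is positive semidefinite. In the *adjacent* QSPP (AQSPP), only arcs that meet at a node interact. They proved that the first is APX-hard and that the second cannot be approximated unless P = NP.

Their reduction for the convex case couples arcs that are far apart, and their reduction for the adjacent case uses an indefinite matrix. In this paper we ask how hard the problem is when it is both convex and adjacent.

### 1.1. Applications and Related Work

The combined problem arises when travel times are random and only adjacent road segments are correlated. The variance of a route is then a convex and adjacent objective function. Variance constraints on paths were studied in [18], and reliable routing with spatial correlations in [4]. For independent travel times, Nikolova [16] gave approximation schemes for mean–risk objectives.

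For the convex QSPP on $n$ nodes, an $n$-approximation is given in [17]. The algorithm of Makarychev, Ovsiankin and Tani [13, Theorem 1.2 and Remark 1.6] achieves a factor $O(\log n)$ in quasi-polynomial time. Carlson, Makarychev and Mosenzon [3] exclude every constant factor unless P = NP.

Costs on consecutive arcs are also called turn or reload costs [1, 8]. A cheapest *walk* is easy to find, so the AQSPP is polynomial on acyclic graphs. The difficulty is that a walk may run around a cycle to avoid an expensive turn, while a simple path may not. Hu and Sotirov [10] illustrate this and give another proof of inapproximability. Labeling algorithms for the AQSPP are studied in [20]. For forbidden turns, Szeider [19] proved NP-completeness. Bellitto et al. [2] gave parameterized lower bounds and an algorithm for short detours. We know of no earlier study of the complexity of the convex AQSPP.

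Our algorithms use representative families, following Monien [15] and Fomin et al. [6]. Applied directly to simple paths, this technique takes time exponential in the number of arcs of the path. The new ingredient is that convexity strongly limits which repetitions of a node have to be prevented.

### 1.2. Main Contributions

Let $N$ be the encoding length of an instance, and let $W\ge2$ bound the diagonal of its non-negative integer cost matrix $M$. Put

$$\kappa=\log\Bigl(2+\frac{\log W}{\log n}\Bigr),$$

so that $\kappa=O(\log N)$. Logarithms are to base 2. We prove three results for the convex AQSPP.

1. It can be solved exactly in time $n^{O(\kappa)}N^{O(1)}$ (Theorem 4.1). This is polynomial for polynomially bounded costs and is always quasi-polynomial.
2. Under the Exponential Time Hypothesis (ETH), the exponent $\kappa$ is optimal up to a factor $O(\log\kappa)$ (Theorem 3.1).
3. It has a deterministic fully polynomial-time approximation scheme (FPTAS), which can also treat a second, linear criterion without loss (Theorem 5.1).

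Our algorithms use convexity only through the inequality $M_{ef}\le\sqrt{M_{ee}M_{ff}}$. Table 1 shows that the complexity changes if this geometric mean is replaced by the minimum or by the arithmetic mean.

| Assumption on the AQSPP | Exact solution | Approximation |
|---|---|---|
| $0\le M_{ef}\le\min\{M_{ee},M_{ff}\}$ | polynomial | – |
| $M\ge0$, convex | $N^{O(\log N)}$, but not $N^{o(\log N/\log\log N)}$ † | FPTAS |
| $0\le M_{ef}\le(M_{ee}+M_{ff})/2$ | NP-hard | no FPTAS ‡ |
| $M\ge0$ [10, 17] | NP-hard | not approximable * |
| convex, entries of either sign | NP-hard | not approximable * |

Table 1: Complexity of finding a cheapest simple path. The marked lower bounds assume ETH (†), FPT ≠ W[1] (‡) or P ≠ NP (*).

## 2. Problem Formulation

Let $G=(V,A)$ be a directed graph with $n$ nodes and $m$ arcs, without loops or parallel arcs. Let $s\ne t$ be nodes such that $t$ is reachable from $s$. The QSPP minimizes $x^TQx+c^Tx$ over the incidence vectors $x$ of simple $s$–$t$ paths. For non-negative costs this is equivalent to minimizing over binary unit flows, as in [17].

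Since $x$ is binary, the objective equals $x^TMx$ with $M=Q+\mathrm{Diag}(c)$. We assume that $M$ is symmetric and integral. Except in Theorem 3.4, its entries are non-negative. We call $d_e=M_{ee}$ the *weight* of the arc $e$, and write $d(P)$ for the total weight of a path $P$. The subpath of $P$ from $u$ to $v$ is $P[u,v]$. A dot stands for the first or last node of $P$.

An instance is *adjacent* if $M_{ef}=0$ whenever $e$ and $f$ have no common node. This is slightly more permissive than the definition in [17], but our hard instances satisfy that definition too. The cost of a simple path $P=(e_1,\dots,e_p)$ is then

$$z(P)=\sum_{i=1}^{p}d_{e_i}+2\sum_{i=1}^{p-1}M_{e_ie_{i+1}}. \tag{1}$$

We also use (1) to define the cost of a walk. The least cost of a simple $s$–$t$ path is $z^*$.

As in [10], an instance is *convex* if $M$ is positive semidefinite. Its $2\times2$ principal minors then give

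$$M_{ef}\le\sqrt{d_ed_f}\qquad\text{for all }e,f\in A. \tag{2}$$

A factor of 2 is easy to obtain for the convex AQSPP. Evaluating the form at the vector with alternating entries $\pm1$ along a simple path $P$ shows that $d(P)\le z(P)\le2d(P)$, so it suffices to minimize $d$.

## 3. Complexity Results

### 3.1. The Convex AQSPP

**Theorem 3.1.** *The convex AQSPP has no polynomial-time algorithm unless FPT = W[1]. Under ETH, it can be solved neither in time $N^{o(\log N/\log\log N)}$ nor in time $n^{o(\kappa/\log\kappa)}N^{O(1)}$. This holds even if each arc interacts with at most one other arc.*

We reduce from the following problem.

> *Binary constraint satisfaction (2-CSP).* Given are $p$ variables over an alphabet $\Sigma$ and $k$ constraints. Each constraint lists the allowed pairs of values for two distinct variables, and each variable occurs in some constraint. Decide whether all constraints can be satisfied.

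This problem contains Clique, so it is NP-hard, and W[1]-hard with parameter $k$. Under ETH, it cannot be solved in time $g(k)|\Sigma|^{o(k/\log k)}$ for any computable $g$ ([14], see [11, Theorem 1.4]). Also under ETH, its instances with $|\Sigma|\le2^k$ cannot be solved in time $2^{o(k^2/\log k)}$ ([11, Theorem 1.6] with $f(k)=2^k$).

As in the reductions of [2, 17], the path first makes choices and then crosses its own route to verify them. Those reductions forbid or freely penalize a wrong turn at a crossing. We must obey (2), and do so by using doubly exponential weights.

*Proof.* Constraint $j$ has two *slots*, $2j-1$ and $2j$, one for each of its variables. Let $x(i)$ be the variable of slot $i$, and let $\deg(x)$ be the number of slots of $x$. We create a *crossing node* $v_{i,a}$ for each slot $i$ and each $a\in\Sigma$, and we join these nodes by two kinds of arcs.

The *selection arcs* use further nodes $s=s_0,s_1,\dots,s_k$ and $v'_{j,a},v''_{j,a}$. For each constraint $j$ and all $a,b\in\Sigma$, we add

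$$s_{j-1}\to v_{2j-1,a}\to v'_{j,a}\qquad\text{and}\qquad v''_{j,b}\to v_{2j,b}\to s_j .$$

We add $v'_{j,a}\to v''_{j,b}$ if constraint $j$ allows $(a,b)$. The unique selection arc entering $v_{i,a}$ is called $h_{i,a}$ and has weight $w_i$. All other selection arcs have weight zero.

The *check arcs* form a chain of blocks from $s_k$ to $t$, with one block for each variable $x$ and value $a$. Consecutive blocks meet in a new node. The two ends of block $(x,a)$ are joined in two ways:

- by a path of $\deg(x)+1$ arcs of weight 1 through the nodes $v_{i,a}$ with $x(i)=x$;
- by a single *bypass* arc of weight $\deg(x)+2$.

A traversal of the chain therefore has weight $|\Sigma|(2k+p)$ plus the number of bypasses used. Put $C=|\Sigma|(2k+p)+p$.

Let $g_{i,a}$ be the unique check arc leaving $v_{i,a}$. The pair $\{h_{i,a},g_{i,a}\}$ receives the entry $\tau_i$ in $M$, and all other off-diagonal entries are zero. For now we require only

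$$2\tau_i>C+\sum_{j>i}w_j\qquad(i=1,\dots,2k). \tag{3}$$

We claim that the 2-CSP instance is satisfiable if and only if $z^*\le Z$, where $Z=C+\sum_iw_i$.

Given a satisfying assignment $\sigma$, follow the selection arcs through the nodes $v_{i,\sigma(x(i))}$. Then follow the chain and bypass exactly the blocks $(x,\sigma(x))$. This path is simple, contains no interacting pair, and costs $Z$.

Conversely, let $P$ be a simple $s$–$t$ path with $z(P)\le Z$. A check arc can follow a selection arc only at $s_k$ or at a crossing node. If the first check arc of $P$ were $g_{i,a}$, then $P$ would cost at least $w_1+\dots+w_i+2\tau_i>Z$. So $P$ reaches $s_k$ along selection arcs. On the way it pays $\sum_iw_i$ and visits one node $v_{i,a_i}$ for each slot. Each pair $(a_{2j-1},a_{2j})$ is allowed by constraint $j$.

A later run of selection arcs would have to end at a crossing node, at an additional cost $2\tau_i>C$ for some $i$. Hence the rest of $P$ traverses the chain, with at most $p$ bypasses. Since $P$ is simple, it bypasses block $(x(i),a_i)$ for every $i$. Each of the $p$ variables has a slot, so all slots of a variable must carry the same value. This proves the claim.

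Now choose

$$\tau_i=C^{\,2^{2k-i}},\qquad w_i=\tau_i^2 .$$

Then $w_{j+1}=\tau_j$ and $C=\tau_{2k}$. The right-hand side of (3) is thus $\tau_i+\dots+\tau_{2k}$, which is less than $2\tau_i$ because $\tau_{j+1}\le\tau_j/2$. The matrix $M$ is a direct sum of non-negative $1\times1$ blocks and rank-one blocks $(\tau_i,1)^T(\tau_i,1)$. Hence it is positive semidefinite.

The largest weight is $W=C^{4^k}$, and both $n$ and $C$ are $\Theta(k|\Sigma|)$. Therefore $\kappa=\Theta(k)$, and the size and construction time of the instance are $2^{O(k)}|\Sigma|^{O(1)}$. A polynomial algorithm would make 2-CSP fixed-parameter tractable. Time $n^{o(\kappa/\log\kappa)}N^{O(1)}$ would give time $g(k)|\Sigma|^{o(k/\log k)}$. Finally, $|\Sigma|\le2^k$ implies $N=2^{O(k)}$, so time $N^{o(\log N/\log\log N)}$ would give time $2^{o(k^2/\log k)}$. □

Together with Theorem 4.1 below, this gives the following.

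**Corollary 3.2.** *Under ETH, the decision version of the convex AQSPP lies in NP but is neither in P nor NP-complete.*

Indeed, NP-completeness would yield a quasi-polynomial algorithm for 3SAT.

### 3.2. Weaker Assumptions

The $n$-approximation of [17] uses convexity only through the inequality $2M_{ef}\le d_e+d_f$. This inequality does not suffice for our results.

**Theorem 3.3.** *The AQSPP restricted to instances with $0\le2M_{ef}\le d_e+d_f$ for all $e,f$ is NP-hard. It has no FPTAS unless FPT = W[1].*

*Proof.* Use the construction above with $\tau_i=3^{2k-i}C$ and $w_i=2\tau_i$. The required inequality holds, and so does (3), whose right-hand side now equals $\tau_i$. All numbers have polynomial length, which proves NP-hardness. Since $Z=9^kC$, an FPTAS run with $\varepsilon=1/(2Z)$ would decide 2-CSP in time $2^{O(k)}|\Sigma|^{O(1)}$. □

Non-negativity cannot be dropped either.

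**Theorem 3.4.** *If $M$ is adjacent and positive semidefinite but may have negative entries, it is NP-hard to decide whether some simple $s$–$t$ path has cost zero.*

*Proof.* It is NP-hard to decide whether a digraph has arc-disjoint $s_1$–$t_1$ and $s_2$–$t_2$ paths [7]. We use the graph of [10, Theorem 3.4] with different costs. Take two copies of the digraph, subdivide every arc, and identify the two midpoints belonging to the same original arc. Add an arc from $t_1$ in the first copy to $s_2$ in the second. Let $s$ be $s_1$ in the first copy, and let $t$ be $t_2$ in the second.

The objective is $\sum(x_e-x_{e'})^2$, where $(e,e')$ ranges over the two halves of each arc of each copy. It is convex and adjacent. A simple $s$–$t$ path has cost zero exactly if it never changes copies at a midpoint. Such a path exists if and only if the two arc-disjoint paths exist. □

## 4. An Exact Algorithm

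**Theorem 4.1.** *The AQSPP with a non-negative matrix satisfying (2), and in particular the convex AQSPP, can be solved deterministically in time $n^{O(\kappa)}N^{O(1)}\le N^{O(\log N)}$.*

The algorithm joins subpaths as in Floyd's algorithm [5], and admits arcs in order of increasing weight. Every subpath under construction is then enclosed by two arcs at least as heavy as those between them. We show that only $O(\log\log W)$ nodes beyond these two arcs have to be avoided. Any other repetition of a node can be cut out at a profit.

### 4.1. Segments and Tests

Replacing $M$ by $nM+I$ preserves (2) and changes $\kappa$ by $O(1)$. Every path that is optimal afterwards was optimal before, since simple paths have fewer than $n$ arcs. So we assume $1\le d_e\le W$. We also assume $\kappa\le n$, as otherwise we can enumerate all simple paths.

Number the arcs $a_1,\dots,a_m$ by non-decreasing weight. Add new terminals $s',t'$ and arcs $a_{m+1}=(s',s)$ and $a_{m+2}=(t,t')$ of weight $W$ without interactions. In this section, an *optimal path* is a cheapest simple $s'$–$t'$ path.

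At stage $k\in\{0,\dots,m\}$, the arcs $a_1,\dots,a_k$ are *light* and the others are *heavy*. A *$k$-segment* is a simple path $S=e\,I\,f$, where $e$ and $f$ are heavy arcs and $I$ is a possibly empty path of light arcs. A node of $S$ is *interior* if it lies between two light arcs. Every simple $s'$–$t'$ path splits uniquely into $k$-segments, with consecutive segments sharing a heavy arc.

Fix $k\ge1$ and put $\delta=d/d_{a_k}$. Light arcs have $\delta\le1$, and heavy arcs have $1\le\delta\le W$. Define

$$\beta_\ell=4\cdot2^{2^\ell},\qquad\text{so that}\quad\beta_0=8,\quad\beta_\ell=\beta_{\ell-1}^2/4 .$$

Let $\Lambda\ge0$ be least with $\beta_\Lambda\ge W$. The *level* of an arc $h$ is the least $\ell\ge0$ with $\delta(h)\le\beta_\ell$.

Let $u$ be an interior node of $S=e\,I\,f$, entered by the arc $g^-$ and left by the arc $g^+$. We call $u$ *exposed at level* $\ell\le\Lambda$ if

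$$\bigl(1+\delta(I[\cdot,u])\bigr)^2\le4\beta_\ell\,\delta(g^+)\qquad\text{or}\qquad\bigl(1+\delta(I[u,\cdot])\bigr)^2\le4\beta_\ell\,\delta(g^-). \tag{4}$$

Let $X(S)$ be the set of all such pairs $(\ell,u)$.

**Lemma 4.2.** *At most $\xi_\ell=\min\{n,16\beta_\ell\}$ nodes of a segment are exposed at level $\ell$.*

*Proof.* For an interior node $u$, put $y=1+\delta(I[\cdot,u])$ and $b=\delta(g^+)$. Then $b\le1\le y$. If the first inequality in (4) holds, then

$$\frac1y-\frac1{y+b}\ge\frac{b}{2y^2}\ge\frac1{8\beta_\ell}.$$

Over all interior nodes, the left-hand sides telescope to a sum of at most 1. So the first inequality holds for at most $8\beta_\ell$ nodes. The second is symmetric. □

A *test* is a set $T\subseteq\{0,\dots,\Lambda\}\times V$ with at most ten pairs of level 0 and at most two pairs of each other level. A segment $S$ *passes* $T$ if $X(S)\cap T=\emptyset$. The next lemma shows that a single test can stand in for the whole remainder of an optimal path.

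**Lemma 4.3.** *Let $L\,S\,R$ be an optimal path, where $S=e\,I\,f$ is a $k$-segment. Then $S$ passes a test $T$ with the following property. If a $k$-segment $S'=e\,I'f$ passes $T$ and $z(S')\le z(S)$, then $L\,S'R$ is simple and optimal.*

*Proof.* For an arc $h$ of $L$ with head $u$, put

$$B(h)=\delta(L[u,\cdot])+\delta(e)\ge1 .$$

Call $h$ *critical* if $B(h)^2\le4\delta(h)$. In that case, put $(\ell,u)$ into $T$, where $\ell$ is the level of $h$. Treat the arcs of $R$ symmetrically, using their tails and the arc $f$. No node of $L$ or $R$ is interior to $S$, so $X(S)\cap T=\emptyset$.

We check that $T$ is a test. If $h'$ precedes $h$ on $L$, then $B(h')\ge B(h)+\delta(h)$. If both are critical and $h$ has level $\ell\ge1$, it follows that

$$\delta(h')\ge B(h')^2/4>\beta_{\ell-1}^2/4=\beta_\ell .$$

So $L$ has at most one critical arc of each positive level. For critical $h$ we also have $B(h')\ge B(h)+B(h)^2/4$. Counting backwards from $e$, the first six critical arcs therefore have $B\ge1,\ 1.25,\ 1.6,\ 2.2,\ 3.4,\ 6.2$. From the sixth onwards they have $\delta>9>\beta_0$, so at most five have level 0. The same bounds hold for $R$.

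Now let $S'$ be as in the statement. Since $S'$ and $S$ have the same end arcs, $z(LS'R)\le z(LSR)$. It remains to prove that $LS'R$ is simple. Any repeated node of this walk is an interior node of $S'$ that lies on $L$ or on $R$.

Suppose that $L$ contains such a node, and let $u$ be the first one along $L$. Then $u\ne s'$. Let $h$ be the arc of $L$ entering $u$, let $g$ be the arc of $S'$ leaving $u$, and put $y=1+\delta(I'[\cdot,u])$. The closed subwalk between the two visits of $u$ has $\delta$-weight $B(h)+y-1$. We claim that

$$B(h)+y-1>2\sqrt{\delta(h)\delta(g)} . \tag{5}$$

Otherwise both $B(h)$ and $y$ are at most the right-hand side. As $\delta(g)\le1$, the arc $h$ is then critical. If $\ell$ is its level, we also get $y^2\le4\beta_\ell\delta(g)$. Hence $(\ell,u)\in X(S')\cap T$, a contradiction.

Deleting the closed subwalk saves at least its weight and creates one new turn, from $h$ to $g$. By (2) and (5), the cost strictly decreases.

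Next suppose that $R$ meets the remaining part of $I'$, which is all of $I'$ if nothing was deleted. Let $w$ be the last such node along $R$. It does not lie on $L$. So the arc of $S'$ entering $w$ and the closed subwalk between the two visits of $w$ are still present. By the symmetric argument, deleting this subwalk also strictly decreases the cost.

By the choice of $u$ and $w$, the result is a simple $s'$–$t'$ path. If either deletion took place, this path is cheaper than an optimal one. Hence neither took place, and $LS'R$ is simple. □

### 4.2. Representative Families

Let $\mathcal G$ be a family of $k$-segments with common end arcs. A subfamily $\mathcal F$ *represents* $\mathcal G$ if, whenever some $S\in\mathcal G$ passes a test, some $S'\in\mathcal F$ with $z(S')\le z(S)$ passes the same test.

**Lemma 4.4.** *There is a bound $K=n^{O(\kappa)}$ such that a representing subfamily of size at most $K$ can be computed in time $K|\mathcal G|N^{O(1)}$.*

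*Proof.* We use a search tree in the manner of [15]. Its vertices are labeled by tests, and the root is labeled by $\emptyset$. At a vertex with label $T'$, choose a cheapest $S'\in\mathcal G$ that passes $T'$, if one exists, and add it to $\mathcal F$. For each $\pi\in X(S')$ such that $T'\cup\{\pi\}$ is a test, create a child with that label.

Suppose that $S\in\mathcal G$ passes $T$. At any vertex with $T'\subseteq T$, the segment $S'$ exists and satisfies $z(S')\le z(S)$. Either $S'$ passes $T$, or a pair in $X(S')\cap T$ leads to a child whose label is a strictly larger subset of $T$. Descending from the root, we therefore find the required member of $\mathcal F$.

A test has at most $q=2\Lambda+10$ pairs. The sequence of levels added on the way to a vertex is a prefix of an ordering of a fixed multiset of size $q$. By Lemma 4.2, the number of vertices is thus at most

$$K=(q+1)!\;\xi_0^{10}\prod_{\ell=1}^{\Lambda}\xi_\ell^2 .$$

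At most $1+\log\log n$ levels satisfy $2^\ell\le\log n$. The product of their values $\xi_\ell$ is at most $64^{1+\log\log n}n^2=n^{O(1)}$. The other levels satisfy $\log n<2^\ell\le2\log W$. There are $O(\kappa)$ of these, each with $\xi_\ell\le n$. Finally, $q=O(\log\log n+\kappa)$ and $\kappa\le n$ imply

$$\log\bigl((q+1)!\bigr)=O\bigl((\log\log n)^2+\kappa\log n\bigr).$$

Hence $K=n^{O(\kappa)}$. □

### 4.3. The Dynamic Program

For each stage $k$ and each ordered pair $e,f$ of distinct heavy arcs, we compute a family $\mathcal F_k(e,f)$ of $k$-segments from $e$ to $f$.

- *Step 1.* Let $\mathcal F_0(e,f)$ consist of $ef$ if this is a simple path, and be empty otherwise.
- *Step 2.* For $k=1,\dots,m$, form $\mathcal G_k(e,f)$ from $\mathcal F_{k-1}(e,f)$ by adding every simple path obtained by joining a member of $\mathcal F_{k-1}(e,a_k)$ to a member of $\mathcal F_{k-1}(a_k,f)$ along $a_k$. Let $\mathcal F_k(e,f)$ be the subfamily given by Lemma 4.4.
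- *Step 3.* Return a cheapest member of $\mathcal F_m(a_{m+1},a_{m+2})$, without its end arcs.

*Proof of Theorem 4.1.* Each family $\mathcal G_k(e,f)$ has at most $K+K^2$ members, which gives the running time.

We show by induction that some optimal path has all its $k$-segments in the families $\mathcal F_k$. This is clear for $k=0$. Let $P$ be such a path for stage $k-1$. Each $k$-segment of $P$ is either a $(k-1)$-segment or the join of two of them along $a_k$. It therefore belongs to the corresponding family $\mathcal G_k$.

By Lemmas 4.3 and 4.4, any one of these segments can be replaced by a member of $\mathcal F_k$ so that the path stays simple and optimal. The other $k$-segments are unchanged, so we can replace them one after another. This completes the induction. At stage $m$, the whole path is a single segment. □

**Corollary 4.5.** *The AQSPP is solvable in polynomial time if $0\le M_{ef}\le\min\{d_e,d_f\}$ for all $e,f$. This includes all non-negative diagonally dominant matrices.*

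*Proof.* Let tests be sets of at most four nodes, and let $X(S)$ be the set of all interior nodes of $S$. Call $h$ critical if $B(h)\le2\min\{\delta(h),1\}$. The value $B$ lies in $[1,2]$ on critical arcs and grows by a factor of at least $3/2$ from one to the next. So there are at most two on each side. If $h$ is not critical and $g$ is light, then $B(h)>2M_{hg}/d_{a_k}$. This replaces (2) and (5) in Lemma 4.3. The search tree now has $O(n^4)$ vertices, and the rest of the proof is unchanged. □

## 5. The Approximation Scheme

We prove the approximation result in a more general form. For a fixed integer $r\ge1$ and a walk $P=(e_1,\dots,e_p)$, define

$$z_r(P)=\sum_{|i-j|\le r}M_{e_ie_j},$$

where the sum is over ordered pairs $(i,j)$. Thus $z_1=z$. We also allow a second, linear criterion $\mu:A\to\mathbb Z_{\ge0}$, such as expected travel time.

**Theorem 5.1.** *Fix $r\ge1$. Let $M$ be non-negative and satisfy (2), and let $0<\varepsilon\le1$. In deterministic time polynomial in $N$ and $1/\varepsilon$, one can compute a list of simple $s$–$t$ paths with the following property. For every simple $s$–$t$ path $P$, the list contains a path $P'$ with*

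$$\mu(P')\le\mu(P)\qquad\text{and}\qquad z_r(P')\le(1+\varepsilon)z_r(P).$$

*In particular, the convex AQSPP has an FPTAS.*

If $M$ is a non-negative adjacent covariance matrix, the list gives an FPTAS for the mean–risk objective $\mu(P)+\omega\sqrt{z(P)}$, for every $\omega\ge0$. For the variance-constrained problem, it gives a path whose mean is at most the optimum and whose variance exceeds the bound by a factor of at most $1+\varepsilon$.

### 5.1. Separating a Prefix from a Suffix

For the moment, assume that all weights are at least 1, and fix an integer cost bound $U\ge1$. As in [6], we separate a partial solution from its completion by a function on the nodes. Here each node has its own threshold, chosen so that the probabilities telescope.

Let $P$ be a simple $s$–$v$ path. For a node $u\ne v$ of $P$, let $D_u=d(P[u,v])$, and let $a_u$ be the weight of the last $r$ arcs of $P[s,u]$, or of all of them if there are fewer. Symmetrically, let $R$ be a simple $v$–$t$ path. For a node $u\ne v$ of $R$, let $E_u=d(R[v,u])$, and let $b_u$ be the weight of the first $r$ arcs of $R[u,t]$.

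Put $J=4nrU$, and consider a function $\rho:V\to\{1,\dots,J\}$. We say that the prefix $P$, respectively the suffix $R$, *fits* $\rho$ if all its nodes $u\ne v$ satisfy

$$\frac{\rho(u)}{J}\le\frac{D_u}{D_u+ra_u},\qquad\text{respectively}\qquad\frac{J+1-\rho(u)}{J}\le\frac{E_u}{E_u+rb_u}. \tag{6}$$

**Lemma 5.2.** *Suppose that $P$ and $R$ fit the same function $\rho$ and that the walk $PR$ is not simple. Then some simple $s$–$t$ path $\hat P$ satisfies $\mu(\hat P)\le\mu(PR)$ and $z_r(\hat P)<z_r(PR)$.*

*Proof.* Let $u$ be the first node of $P$ that lies on $R$. Then $u\ne v$, and $\hat P=P[s,u]R[u,t]$ is simple with $\mu(\hat P)\le\mu(PR)$.

Adding the inequalities in (6) shows that their right-hand sides sum to more than 1. This is equivalent to $D_uE_u>r^2a_ub_u$, and hence

$$D_u+E_u\ge2\sqrt{D_uE_u}>2r\sqrt{a_ub_u}.$$

The deleted arcs have weight $D_u+E_u$. New interactions arise only between the at most $r$ arcs $h$ before $u$ and the at most $r$ arcs $g$ after $u$. By (2) and the Cauchy–Schwarz inequality, they cost at most

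$$2\Bigl(\sum_h\sqrt{d_h}\Bigr)\Bigl(\sum_g\sqrt{d_g}\Bigr)\le2r\sqrt{a_ub_u}.$$

So the cost strictly decreases. □

**Lemma 5.3.** *Suppose that $PR$ is simple and $z_r(PR)\le U$. Then the functions that both $P$ and $R$ fit form a product set of density at least $\frac12U^{-2r^2}$ in $\{1,\dots,J\}^V$.*

*Proof.* Each node is subject to at most one condition in (6), so the set is a product. Each right-hand side $\theta$ in (6) is at least $1/(2rU)$. Its condition therefore admits a fraction $\lfloor J\theta\rfloor/J\ge\theta\,(1-\frac1{2n})$ of the values. The density is thus at least half the product of all right-hand sides.

Number the nodes of $P$ other than $v$ as $1,\dots,p$, going backwards from $v$. Put $D_i=D_p$ for $i>p$. Then $D_i+a_i=D_{i+r}$ and $1\le D_i\le U$. Bernoulli's inequality gives

$$\prod_{i=1}^p\Bigl(1+\frac{ra_i}{D_i}\Bigr)\le\prod_{i=1}^p\Bigl(\frac{D_{i+r}}{D_i}\Bigr)^r=\Bigl(\frac{D_{p+1}\cdots D_{p+r}}{D_1\cdots D_r}\Bigr)^r\le U^{r^2}.$$

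The bound is trivial if $p=0$, and the same bound holds for $R$. □

We now use a theorem of Linial, Luby, Saks and Zuckerman [12]. Given $J$, $n$ and $\gamma>0$, one can construct a subset of $\{1,\dots,J\}^n$ that meets every product set of density at least $\gamma$, in deterministic time polynomial in $J$, $n$ and $1/\gamma$. Let $\mathcal H$ be this set for $\gamma=\frac12U^{-2r^2}$.

### 5.2. The Labeling Algorithm

A *label* is a simple path starting at $s$ with $z_r\le U$. Its *class* consists of its value $z_r$ and its last $r$ arcs, or all its arcs if there are fewer.

- *Step 1.* Generate the label without arcs.
- *Step 2.* Process the classes in order of increasing $z_r$. For each $\rho\in\mathcal H$, keep one label of least $\mu$ among the generated labels of the class that fit $\rho$, if there are any. Generate all labels that extend a kept label by one arc.
- *Step 3.* Return a generated label ending at $t$ with least $\mu$, if one exists.

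Every extension increases $z_r$, so a class is complete when it is processed.

**Lemma 5.4.** *For fixed $r$, the algorithm runs in time polynomial in $N$ and $U$. It minimizes $\mu$ over the simple $s$–$t$ paths with $z_r\le U$, whenever such a path exists.*

*Proof.* There are at most $(m+1)^r(U+1)$ classes, and each keeps at most $|\mathcal H|$ labels. This gives the running time.

Call a simple $s$–$t$ path with $z_r\le U$ *best* if it minimizes $(\mu,z_r)$ lexicographically among these paths. Choose a best path $PR$ such that $P$ is a generated label and $R$ has as few arcs as possible. Suppose that $R$ has an arc.

By Lemma 5.3, $P$ and $R$ both fit some $\rho\in\mathcal H$. So the algorithm keeps a label $P'$ in the class of $P$ that fits $\rho$ and has $\mu(P')\le\mu(P)$. Since the classes agree, $z_r(P'R)=z_r(PR)$. If $P'R$ were not simple, Lemma 5.2 would give a lexicographically better path. Hence $P'R$ is a best path.

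The algorithm generates the extension of $P'$ by the first arc of $R$, which contradicts the choice of $R$. So $R$ has no arcs, and a best path is generated. □

### 5.3. Scaling

It remains to round the costs in the usual way [9]. The rounded matrix need not be positive semidefinite, but we can preserve (2).

*Proof of Theorem 5.1.* Let $\varepsilon'=\varepsilon/3$ and $\nu=(2r+1)n$. For a trial value $Y>0$, put $\eta=\varepsilon'Y/(2\nu)$ and define

$$M'_{ee}=\lfloor d_e/\eta\rfloor+1,\qquad M'_{ef}=\lfloor M_{ef}/\eta\rfloor\quad(e\ne f).$$

The diagonal is rounded up and the other entries are rounded down. So $M'$ satisfies (2), and its weights are at least 1. Its cost function $z'_r$ satisfies $|\eta z'_r(P)-z_r(P)|\le\eta\nu$ on every simple path.

Apply Lemma 5.4 to $M'$ with $U=\lfloor Y/\eta\rfloor+\nu=O(n/\varepsilon)$. Every simple $s$–$t$ path $P$ with $z_r(P)\le Y$ has $z'_r(P)\le U$. For every such $P$, the returned path $P'$ therefore satisfies

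$$\mu(P')\le\mu(P),\qquad z_r(P')\le Y+2\eta\nu=(1+\varepsilon')Y .$$

Collect the outputs for $Y=\frac14(1+\varepsilon')^i$, $i=0,1,\dots$, up to the first value exceeding the sum of all entries of $M$. There are $O(N/\varepsilon)$ trials. If $z_r(P)=0$, the first trial returns a path of integer cost below 1, hence of cost zero. Otherwise some trial has $z_r(P)\le Y\le(1+\varepsilon')z_r(P)$, and $(1+\varepsilon')^2\le1+\varepsilon$. □

## 6. Conclusion

For non-negative costs, convexity and adjacency each leave the QSPP hard to approximate, but together they admit an FPTAS and an exact quasi-polynomial algorithm. Under ETH, the exact problem lies strictly between the polynomial and the NP-complete problems.

Two questions remain. The exponents in Theorems 3.1 and 4.1 differ by a factor $\log\kappa$, which our reduction inherits from the known lower bound for sparse 2-CSP. Also, our results are worst-case bounds with large polynomials, and we have not tested the algorithms. It would be useful to know whether pruning by (6), with a few random functions $\rho$, is effective on road networks.
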